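# How Long Does Subgraph Expansion Stay Inside a Community? Two Sharp Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SMGP method of Huang, Li, Bao and Li partitions a graph using samples that grow from a random edge by repeatedly adding a random boundary edge. We ask how large such a sample can become before it leaves a community of conductance $\phi$. A random walk typically stays for $\Omega(1/\phi)$ steps. We show that subgraph expansion can leave much sooner, and determine the worst case as $\phi\to0$, for a start chosen in the community proportionally to degree. Over all simple graphs, the threshold size is $(\xi+o(1))\ln(1/\phi)$, where $\xi=3.5911\ldots$ solves $\xi\ln\xi=\xi+1$. For each fixed degree bound $\Delta\ge3$, it is $2^{(1+o(1))\sqrt{2\log_2(1/\phi)}}$. The first law also holds for adaptive exploration by random-neighbor queries, even with full knowledge of the graph. Finally, a sample of $k$ vertices from a uniform starting edge traverses any given one of the $m$ edges with probability $O(2^k/m)$, whatever the degrees, and this is tight.**

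## I. Introduction

Motif-based graph partitioning weights each edge by the number of motif instances containing it, and then partitions the weighted graph. Huang, Li, Bao and Li [1] estimate these weights by *subgraph expansion* [2], [3]. A sample starts from one edge and absorbs uniformly random boundary edges until it has as many vertices as the motif. Their method SMGP starts from a uniform edge. Its adaptive version SMGP+ moves the starting distribution toward edges that matter for the current partition.

This design raises a question about how samples interact with cuts. A sample contributes to the estimated weight of a cut only if it crosses that cut. How often does this happen, and do uniform starting edges really give all edges similar attention?

For random walks the answer is classical. A walk with $k$ vertices, started proportionally to degree in a set of conductance $\phi$, leaves the set with probability at most $(k-1)\phi$. Estimates of this kind underlie local partitioning [4], [5], including the MAPPR kernel [6] used in [1].

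Their proofs use stationarity, which subgraph expansion lacks for two reasons. It prefers to extend high-degree vertices, and it never spends a step inside the current sample. We show that the first effect alone can amplify the escape probability exponentially in $k$, while with bounded degrees the amplification is quasi-polynomial. Our contributions are as follows.

1) For each fixed degree bound $\Delta\ge3$, the worst-case size at which a sample escapes is $2^{(1+o(1))\sqrt{2\log_2(1/\phi)}}$ (Theorems 1 and 5).

2) With unrestricted degrees, this size is $(\xi+o(1))\ln(1/\phi)$ (Theorems 3 and 6). The same law holds for an explorer who knows the graph and chooses where to request each random neighbor (Theorems 2 and 6).

3) The largest possible ratio of escape probability to conductance is $\Theta(2^k)$ (Theorems 4 and 6). This gives a lower bound, for every graph and motif, on the number of samples SMGP needs to notice a cut (Corollary 1).

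To our knowledge, this question has not been studied for subgraph expansion. The two threshold laws are worst-case statements as $\phi\to0$, so they concern growing samples. The inequalities behind them hold for every $k\ge2$.

## II. Problem Formulation

Let $G=(V,E)$ be a finite, simple, connected graph with $m$ edges. We use $k$ for the number of vertices in a sample and write $\lg$ for $\log_2$. Implicit constants are absolute unless stated otherwise. Table I lists the notation.

TABLE I: Notation.

| Notation | Description |
|---|---|
| $d_v$ | Degree of $v$ |
| $\mathrm{vol}(S)$ | Sum of the degrees in $S$ |
| $\partial S$ | Number of boundary edges, those with exactly one endpoint in $S$ |
| $\phi(A)$ | Conductance $\partial A/\mathrm{vol}(A)$ |
| $\mathbb P_u$ | Law of the expansion started at $u$ |

**Definition 1** (Subgraph Expansion)**.** *Start from $S_1=\{u\}$. To obtain $S_{i+1}$, traverse a uniformly random boundary edge of $S_i$ and add its new endpoint. If $S_i=V$, put $S_{i+1}=V$.*

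If $u$ is chosen with probability $d_u/2m$, then $S_2$ is a uniform edge and $S_k$ is exactly a sample of SMGP.

**Definition 2** (Escape Probability)**.** *For a nonempty proper subset $A$ of $V$, let*
$$\mathrm{esc}_k(A)=\sum_{u\in A}\frac{d_u}{\mathrm{vol}(A)}\,\mathbb P_u[S_k\not\subseteq A].$$

**Example 1.** *Let $A$ be a star with $D$ leaves whose center has one further edge, leading out of $A$. Take $k=3$. The center has degree $D+1$ and escapes with probability $2/(D+1)$. Each leaf escapes with probability $1/D$. Hence $\mathrm{esc}_3(A)=3\phi(A)$, which already exceeds the bound $2\phi(A)$ for a walk.*

Branching is not the cause of this excess. Suppose each step requests a random neighbor of an earlier vertex whose index is chosen in advance, with repetitions allowed. From a stationary start, every requested edge is uniform, and the bound $(k-1)\phi(A)$ still holds.

## III. Expansion through Low-degree Vertices

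In this section we bound how often a sample reaches a vertex without first meeting a high degree. This settles the upper bound for bounded-degree graphs, and Section IV uses it for general graphs.

### A. The Tree of Sources

Give the edges independent exponential lengths of mean one. Almost surely, distinct paths have distinct lengths. Listing the vertices by distance from $u$ produces the expansion from $u$: by memorylessness, the residual lengths of the boundary edges are always independent exponentials. This is the standard representation of Eden growth as first-passage percolation [7], [8].

Fix $k,\Delta\ge2$ and a vertex $v$ of any degree. Let $\mathcal E_v$ be the event that $v\in S_k$ and every vertex sampled before $v$ has degree at most $\Delta$. Define the *height* $D(u)=\mathrm{dist}(u,v)$ and the ball
$$B(u)=\{x:\mathrm{dist}(u,x)\le D(u)\}.$$
Call $u$ a *source* if $|B(u)|\le k$ and all vertices of $B(u)\setminus\{v\}$ have degree at most $\Delta$. Then $\mathbb P_u[\mathcal E_v]$ is the probability that $u$ is a source.

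Put $\ell=\ln(2k)$. A source is *short* if every edge on its geodesic to $v$ has length at most $\ell$.

If $x$ lies on the geodesic from $u$ to $v$, then $B(x)\subseteq B(u)$ by the triangle inequality. So the short sources form a subtree $\mathcal T$ of the shortest-path tree rooted at $v$. The geodesic of a source has at most $k$ vertices, so all heights in $\mathcal T$ are at most $k\ell$.

**Lemma 1.** *The expected number of sources is at most $2\,\mathbb E|\mathcal T|$.*

*Proof.* For a path $P$ from $u$ to $v$, let $F_P$ be the event that $u$ is a source with geodesic $P$. Suppose $F_P$ holds and an edge $f$ of $P$ has length greater than $\ell$. Decrease that length by $\ell$. Then $P$ becomes shorter by $\ell$, and no path becomes shorter by more. Thus $P$ remains the geodesic and $B(u)$ can only shrink, so $F_P$ still holds. By memorylessness,
$$\mathbb P[F_P\text{ and }f\text{ is longer than }\ell]\le \mathrm e^{-\ell}\,\mathbb P[F_P]=\frac{\mathbb P[F_P]}{2k}.$$
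Sum over the fewer than $k$ edges of $P$, and then over $P$. The sources that are not short account for at most half of the expected total. □

### B. Theoretical Analysis

**Lemma 2.** *For every graph and vertex $v$,*
$$\sum_{u\in V}d_u\,\mathbb P_u[\mathcal E_v]\le L(k,\Delta)\,d_v,$$
*where $L(k,\Delta)\ge1$ satisfies*
$$\lg L(k,\Delta)=\tfrac12\lg^2k+O\big(\lg(k\Delta)\,\lg(\Delta\lg k)\big).$$

*Proof.* The left side increases with $k$, so we may assume $k\ge16$. Every source other than $v$ has degree at most $\Delta$. By Lemma 1, the left side is at most $d_v+2\Delta\,\mathbb E|\mathcal T|$. It remains to count the vertices of $\mathcal T$.

Set
$$\eta=1/\lg k,\qquad q=2-\eta,\qquad r_j=q^j/\Delta\quad(j\ge0).$$
Note that $q^2\ge2$ and $\lg q\ge1-\eta$. An edge of $\mathcal T$ with parent $x$ and child $x'$ *spans* $r$ if $D(x)<r\le D(x')$.

*The first scale.* Let $Z$ count the edges of $\mathcal T$ whose parent has height below $r_0$. Such an edge ends a path from $v$ with $j+1$ edges, for some $j\ge0$, whose inner vertices have degree at most $\Delta$. There are at most $d_v\Delta^j$ such paths in $G$. The first $j$ edges have total length below $r_0$ with probability at most $r_0^j/j!$. Therefore
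$$\mathbb EZ\le \mathrm e\,d_v. \tag{1}$$
At most $Z+1$ vertices of $\mathcal T$ have height below $r_0$, and at most $Z$ edges span $r_0$.

*Encoding the other vertices.* Let $u\in\mathcal T$ satisfy $r_i\le D(u)<r_{i+1}$. There are $O(\lg(k\Delta))$ possible values of $i$. For $0\le j\le i$, let $f_j$ be the edge on the geodesic of $u$ that spans $r_j$. We fix $i$ and count the sequences $f_0,\dots,f_i,u$.

Given $f_j$ with child $x'$, let $W_j$ consist of the descendants of $x'$ in $\mathcal T$ of height at most $2r_j$, counting $x'$ as its own descendant. Every $z\in W_j$ satisfies
$$\mathrm{dist}(x',z)=D(z)-D(x')\le r_j\le D(x').$$
Hence $W_j\subseteq B(x')$, and $|W_j|\le k$. This has three consequences.

(a) Given $f_i$, there are at most $k$ choices for $u$, since $u\in W_i$.

(b) Given $f_j$, there are at most $k\Delta$ choices for $f_{j+1}$. If $D(x')\ge r_{j+1}$, then $f_{j+1}=f_j$. Otherwise the parent of $f_{j+1}$ belongs to $W_j$.

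(c) If $j\le i-2$ and $\eta r_j\ge\ell$, there are at most $2k\ell/(\eta r_j)$ choices for $f_{j+1}$.

To see (c), note that $D(u)\ge q^2r_j\ge2r_j$. Consecutive heights on the geodesic differ by at most $\ell$, so at least $\lfloor\eta r_j/\ell\rfloor$ of its vertices have height in $[r_{j+1},2r_j]$. These vertices lie in $W_j$ and descend from the child of $f_{j+1}$. Distinct edges spanning $r_{j+1}$ have disjoint sets of descendants. So there are at most $k/\lfloor\eta r_j/\ell\rfloor$ choices, which gives (c).

*Multiplying the choices.* Use (b) for $j=i-1$ and for the $O(\lg(\Delta\lg k))$ indices with $\eta r_j<\ell$. Use (c) for the remaining indices. Their successive factors are at most $2k,\ 2k/q,\ 2k/q^2,\dots$, so the binary logarithm of their product is at most
$$\sum_{a\ge0}\max\{0,\lg(2k)-a\lg q\}\le\lg(2k)+\frac{\lg^2(2k)}{2\lg q}=\tfrac12\lg^2k+O(\lg k).$$
It follows that
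$$|\mathcal T|\le (Z+1)\,2^{\frac12\lg^2k+O(\lg(k\Delta)\lg(\Delta\lg k))}.$$
Taking expectations and using (1) completes the proof. □

**Theorem 1.** *If $G$ has maximum degree at most $\Delta$, then*
$$\mathrm{esc}_k(A)\le\Delta\,L(k,\Delta)\,\phi(A).$$
*In particular, fix $\Delta$ and $0<\varepsilon<1$, and let $\phi$ be sufficiently small. If $\phi(A)\le\phi$ and $k\le2^{(1-\varepsilon)\sqrt{2\lg(1/\phi)}}$, then $\mathrm{esc}_k(A)\le\phi^{\varepsilon}$.*

*Proof.* An escaping sample contains a vertex $v\in A$ that has a neighbor outside $A$, and $\mathcal E_v$ holds for this vertex. There are at most $\partial A$ such vertices. Summing Lemma 2 over them gives the first claim. In the stated range of $k$, we have $\Delta L(k,\Delta)\le\phi^{-(1-\varepsilon)^2-o(1)}$, which gives the second. □

## IV. Expansion in General Graphs

### A. An Overview

Once a sample contains a vertex of degree much larger than $k^2$, almost all of its incident edges are boundary edges. A step then amounts to choosing a sampled vertex and requesting a uniform neighbor. We first analyze such requests when an adversary chooses the vertex. Lemma 2 handles the steps before the first high-degree vertex.

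For $s\ge1$, define
$$\kappa_s=\sup_{y\ge1}\frac{y-1}{y^s+1}.$$
Thus $\kappa_1=1$. The function $t/(\mathrm e^t+1)$ is maximized when $\mathrm e^t(t-1)=1$, that is, at $t=\ln\xi$. Its maximum is $1/\xi$. Substituting $y=\mathrm e^{t/s}$ and using $\mathrm e^z-1\le z\mathrm e^z$ gives
$$s\kappa_s\le\sup_{t\ge0}\frac{t\,\mathrm e^{t/s}}{\mathrm e^t+1}\longrightarrow\frac1\xi\qquad(s\to\infty). \tag{2}$$
The convergence is uniform in $t$, because the expression is at most $t\mathrm e^{-t/2}$ for $s\ge2$.

### B. Adaptive Exploration

Write $z_+=\max\{z,0\}$.

**Lemma 3.** *Let $s\ge1$, $k\ge2$ and $\gamma=(1+1/k)\kappa_s$. There is a function $h:V\to[0,1]$, equal to one outside $A$, such that*
$$\sum_{y\sim x}\big(h(y)-h(x)\big)_+=\gamma\,d_xh(x)\qquad(x\in A) \tag{3}$$
*and*
$$\sum_{x\in A}d_xh(x)^s\le k\,\partial A. \tag{4}$$

*Proof.* Consider the functions $V\to[0,1]$ that equal one outside $A$. The map that replaces each $h(x)$, for $x\in A$, by
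$$\frac1{(1+\gamma)d_x}\sum_{y\sim x}\max\{h(x),h(y)\}$$
is a contraction in the maximum norm. Its fixed point satisfies (3), and is positive because $G$ is connected.

Let $M$ be the left side of (4). Multiply (3) by $h(x)^{s-1}$ and sum over $x\in A$. Each edge meeting $A$ contributes at most once, from its endpoint of smaller value. By the definition of $\kappa_s$,
$$h(x)^{s-1}\big(h(y)-h(x)\big)_+\le\kappa_s\big(h(x)^s+h(y)^s\big).$$
Summing over the edges meeting $A$ gives $\gamma M\le\kappa_s(M+\partial A)$, which is (4). □

An *explorer* starts at $u\in A$ with probability $d_u/\mathrm{vol}(A)$. Each query names a visited vertex and returns a fresh uniform neighbor of it, which becomes visited. The explorer may use the whole history and may know $G$ and $A$.

**Theorem 2.** *For every $s\ge1$ and $k\ge2$, an explorer making at most $k$ queries leaves $A$ with probability at most*
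$$\mathrm e\,(1+\kappa_s)^k\big(k\,\phi(A)\big)^{1/s}.$$

*Proof.* Let $H$ be the largest value of $h$ on the visited vertices. By (3), a query at $x\in A$ increases $H$ in expectation by at most $\gamma h(x)\le\gamma H$. Once the explorer has left $A$, we have $H=1$ permanently. The escape probability is therefore at most $(1+\gamma)^k\,\mathbb Eh(u)$.

Now $(1+\gamma)^k\le\mathrm e(1+\kappa_s)^k$. Jensen's inequality and (4) give $\mathbb Eh(u)\le(k\phi(A))^{1/s}$. □

### C. Theoretical Analysis of Subgraph Expansion

**Theorem 3.** *There is an absolute constant $C$ such that, for every graph, every $k\ge2$ and every $s\ge1$,*
$$\mathrm{esc}_k(A)\le22\,(1+\kappa_s)^k\Big(2^{C\lg^2k}\,\phi(A)\Big)^{1/s}. \tag{5}$$
*Consequently, for each $0<\varepsilon<1$ there is $c>0$ with the following property. If $\phi$ is sufficiently small, $\phi(A)\le\phi$ and $k\le(\xi-\varepsilon)\ln(1/\phi)$, then $\mathrm{esc}_k(A)\le\phi^c$. The same conclusion holds for every explorer making $k$ queries.*

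*Proof.* Use the events $\mathcal E_x$ with $\Delta=k^3$, and put $L=L(k,k^3)=2^{O(\lg^2k)}$. Under the starting distribution of Definition 2, Lemma 2 gives
$$\mathbb P[\mathcal E_x]\le L\,d_x/\mathrm{vol}(A). \tag{6}$$
Let $\tau$ be the first index at which $S_\tau$ contains a vertex of degree above $k^3$. Put $\tau=k$ if there is no such index up to $k$.

*Escape by time $\tau$.* The first traversed edge leaving $A$ starts at a vertex $x\in A$ sampled before time $\tau$. This vertex has degree at most $k^3$ and satisfies $\mathcal E_x$. There are at most $\partial A$ candidates for $x$. By (6) and the inequality $\min\{1,z\}\le z^{1/s}$,
$$\mathbb P[S_\tau\not\subseteq A]\le\big(k^3L\,\phi(A)\big)^{1/s}. \tag{7}$$

*Escape after time $\tau$.* Take $h$ from Lemma 3 and let $H_i=\max_{x\in S_i}h(x)$. Suppose $\tau\le i<k$ and $S_i\subseteq A$. Then $\mathrm{vol}(S_i)>k^3$. Since $G$ is simple, $\mathrm{vol}(S_i)-\partial S_i\le k^2$. Hence $\mathrm{vol}(S_i)/\partial S_i\le1+2/k$, and (3) gives
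$$\mathbb E[H_{i+1}-H_i\mid S_1,\dots,S_i]\le\frac1{\partial S_i}\sum_{x\in S_i}\gamma d_xh(x)\le\gamma\Big(1+\frac2k\Big)H_i.$$
If $S_i\not\subseteq A$, then $H_{i+1}=H_i=1$. Iterating, we obtain
$$\mathbb P[S_k\not\subseteq A\mid S_1,\dots,S_\tau]\le\mathrm e^3(1+\kappa_s)^kH_\tau. \tag{8}$$

Every $x\in S_\tau$ satisfies $\mathcal E_x$. By Jensen's inequality, (6) and (4),
$$\mathbb E\big[H_\tau\mathbf 1(S_\tau\subseteq A)\big]\le\Big(\sum_{x\in A}h(x)^s\,\mathbb P[\mathcal E_x]\Big)^{1/s}\le\big(kL\,\phi(A)\big)^{1/s}.$$
Together with (7) and (8), this proves (5), since $1+\mathrm e^3<22$.

For the consequence, use (2) to fix $s$ with $\lambda=s\kappa_s(\xi-\varepsilon)<1$. In the stated range, $(1+\kappa_s)^k\le\phi^{-\lambda/s}$ and $2^{C\lg^2k}=\phi^{-o(1)}$. So any $c<(1-\lambda)/s$ works. For explorers, apply the same calculation to Theorem 2. □

For $s=1$, a direct recursion removes the quasi-polynomial factor in (5).

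**Theorem 4.** *There is an absolute constant $C'$ such that the following holds for every graph and $k\ge2$, with $\Gamma_k=\min\{k!,\,C'2^k\}$.*

1) *Every set $A$ satisfies $\mathrm{esc}_k(A)\le\Gamma_k\,\phi(A)$.*
2) *A sample of SMGP traverses each edge with probability between $1/m$ and $\Gamma_k/m$.*
3) *It contains both endpoints of each edge with probability at most $(k-1)\Gamma_k/m$.*

*Proof.* Define
$$\alpha_i=\max_x\frac1{d_x}\sum_ud_u\,\mathbb P_u[x\in S_i],$$
$$\beta_i=\max_{x\sim y}\sum_ud_u\,\mathbb P_u[\text{the step from }S_i\text{ traverses }xy\text{ from }x].$$
Put $\sigma_i=1+\sum_{j<i}\beta_j$. Since $\alpha_1=1$ and $\alpha_{i+1}\le\alpha_i+\beta_i$, we have $\alpha_i\le\sigma_i$.

Given $S_i$ with $x\in S_i$ and $y\notin S_i$, the edge $xy$ is traversed next with probability $1/\partial S_i$. We have $d_x\le\partial S_i+i-1\le i\,\partial S_i$. Hence $\beta_i\le i\alpha_i$, and $\sigma_k\le k!$.

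For $i\ge2$ there is a second bound. If $S_i$ contains a vertex of degree above $i^4$, then
$$\partial S_i\ge(1-i^{-2})\,\mathrm{vol}(S_i)\ge(1-i^{-2})\,d_x.$$
Otherwise $d_x\le i^4$, and $\mathcal E_x$ holds with parameters $i$ and $i^4$. Lemma 2 therefore gives
$$\beta_i\le\frac{\alpha_i}{1-i^{-2}}+i^4L(i,i^4),$$
and so
$$\frac{\sigma_{i+1}}{2^{i+1}}\le(1+i^{-2})\frac{\sigma_i}{2^i}+2^{-i+O(\lg^2i)}.$$
The product of the factors $1+i^{-2}$ converges, and so does the sum of the error terms. Thus $\sigma_k\le C'2^k$.

Summing over steps and over the edges directed out of $A$ proves 1). Summing over steps and over the two directions of one edge proves the upper bound in 2). The starting edge gives the lower bound.

For 3), condition on the sequence of sampled vertices. When the later endpoint is added, the traversed edge is uniform among at most $k-1$ edges joining it to the sample. So the given edge is traversed with conditional probability at least $1/(k-1)$. □

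**Corollary 1.** *Fix a partition of $G$ that cuts a fraction $\phi$ of the edges, and any connected motif with $k$ vertices. With $\theta$ samples, SMGP assigns this partition an estimated edge-cut weight of zero with probability at least $1-\theta\,\Gamma_k\phi$, whatever its true weight. If the starting distributions are adaptive but never give an edge probability above $w/m$, the bound is $1-w\theta\,\Gamma_k\phi$.*

*Proof.* A sample contributes to the cut only if it meets two parts, and then it traverses a crossing edge. Apply Theorem 4 to the $\phi m$ crossing edges and take a union bound over samples. In the adaptive case, each conditional probability increases by a factor of at most $w$. □

## V. Matching Constructions

We now show that the bounds are attained. In both constructions, $A$ holds exactly half of the total volume.

### A. Trees of Maximum Degree Three

**Theorem 5.** *Fix $\varepsilon>0$. As $\phi\to0$, there are trees of maximum degree three and sets $A$ with $\phi(A)\le\phi$ such that $\mathrm{esc}_k(A)=1-o(1)$ for all $k\ge2^{(1+\varepsilon)\sqrt{2\lg(1/\phi)}}$.*

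*Proof.* Define $K$ by $\lg K=(1+\varepsilon/2)\sqrt{2\lg(1/\phi)}$, and put
$$\eta=1/\lg K,\qquad n_i=\big\lceil(2+\eta)^i\lg^5K\big\rceil,\qquad g_i=\lfloor\lg(K/n_i)\rfloor.$$
Let $I$ be the largest index with $n_I\le K/\lg K$. Then $I\le\lg K$.

*Construction.* A *stage-$i$ gadget* is a complete binary tree of depth $g_i$, with a path of $n_i$ edges, called a *leg*, attached to each leaf. It has at least $K/2$ edges and at most $3K$ vertices.

Start with one stage-1 gadget. For $i<I$, root a stage-$(i+1)$ gadget at the far end of every stage-$i$ leg. Let $A$ be the vertex set of this tree. Join its root by one edge to the root $v$ of a second copy.

*Conductance.* We have $I=\lg K-O(\lg\lg K)$ and $g_i=\lg K-i-O(\lg\lg K)$. The number of stage-$I$ gadgets is therefore
$$2^{\sum_{i<I}g_i}=2^{(1/2-o(1))\lg^2K}\ge1/\phi.$$
Since $\partial A=1$, this gives $\phi(A)\le\phi$.

*Escape.* Every gadget has at least $\frac12\lg K$ legs, so the last stage holds a $1-o(1)$ fraction of $\mathrm{vol}(A)$. Fix a start $u$ in that stage and use exponential edge lengths.

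The route from $u$ to $v$ meets one gadget of each stage. A *side leg* is a leg of one of these gadgets, at a stage $i<I$, that is not on the route. To reach a vertex of $A$ outside these $I$ gadgets, the sample must first reach the far end of a side leg.

Consider a side leg at stage $i$. The path from $u$ to this leg leaves the route at a vertex $z$ of the stage-$i$ binary tree. The number of edges from $z$ to $v$ is at most
$$1+\sum_{j\le i}g_j+\sum_{j<i}n_j\le O(\lg^2K)+\frac{n_i}{1+\eta}\le\Big(1-\frac\eta2\Big)n_i.$$
By the Chernoff bounds for sums of exponentials, the path from $z$ to $v$ is shorter than $(1-\eta/4)n_i$ and the side leg is longer than this, except with probability
$$\exp(-\Omega(\eta^2n_i))\le\exp(-\Omega(\lg^3K)).$$

There are at most $IK$ side legs. So with probability $1-o(1)$, the vertex $v$ is reached before the end of any side leg. At most $3KI$ vertices then precede $v$, and $3KI+1\le2^{(1+\varepsilon)\sqrt{2\lg(1/\phi)}}$ for small $\phi$. □

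### B. Layers of Increasing Degree

**Theorem 6.** *With unrestricted degrees, the following hold.*

1) *Fix $\varepsilon>0$. As $\phi\to0$, there are graphs and sets with $\phi(A)\le\phi$ and $\mathrm{esc}_k(A)=1-o(1)$ for all $k\ge(\xi+\varepsilon)\ln(1/\phi)$. An explorer can also escape with probability $1-o(1)$ within $k$ queries.*
2) *For no fixed $s\ge1$ can the base $1+\kappa_s$ in (5) be decreased.*
3) *For every $k\ge2$, the supremum of $\mathrm{esc}_k(A)/\phi(A)$ is at least $2^{k-1}-1$. So is the supremum of $m$ times the probability that SMGP traverses a given edge.*

*Proof.* Fix integers $1\le a<b$ and $J\ge1$. Put $p=a/(a+b)$, and let $R$ be a large integer.

*Construction.* The graph has two sides, each with layers $V_0,\dots,V_J$. A vertex of $V_j$ has $aR^j$ *upward* neighbors. These lie in $V_{j+1}$ if $j<J$, and in the other side's last layer if $j=J$. For $j\ge1$, it also has $bR^j$ *downward* neighbors in $V_{j-1}$.

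Such a simple graph exists. Take $|V_j|=N(a/(bR))^j$ for a sufficiently divisible $N$, and join the layers by disjoint complete bipartite graphs. Pass to a connected component, and let $A$ be one side of it.

If $m_j$ counts the upward edges from $V_j$ on this side, then $m_j=(a/b)m_{j-1}$. Consequently,
$$\partial A=m_J,\qquad\phi(A)\le(a/b)^J,\qquad\mathrm{vol}(V_j)=m_j/p\quad(j\ge1). \tag{9}$$

*Dynamics.* Suppose a sample inside $A$ has fewer than $k$ vertices and exactly one vertex $x$ in its highest layer $V_j$, where $j\ge1$. Then $x$ supplies $aR^j$ upward boundary edges and between $bR^j-k$ and $bR^j$ downward ones. The other vertices supply at most $k(a+b)R^{j-1}$ boundary edges.

So the next step goes upward from $x$ with probability $p+O(k/R)$, and downward from $x$ with probability $1-p+O(k/R)$. Both moves preserve the uniqueness of the highest vertex.

Let $R\to\infty$ with the other parameters fixed. The escape probability from $V_j$, for $j\ge1$, tends to
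$$\mathbb P[\mathrm{Bin}(k-1,p)\ge J-j+1]. \tag{10}$$
From $V_0$, the first step is always upward. In all cases,
$$\liminf_{R\to\infty}\mathrm{esc}_k(A)\ge\mathbb P[\mathrm{Bin}(k-2,p)\ge J]. \tag{11}$$
An explorer who always queries the highest visited vertex satisfies the same lower bound.

*Proof of 1).* With $t=\ln(b/a)$, we have $p\ln(b/a)=t/(\mathrm e^t+1)$. Choose $b/a$ close enough to $\xi$ that $(\xi+\varepsilon)\,p\ln(b/a)>1$. Take
$$J=\Big\lceil\frac{\ln(1/\phi)}{\ln(b/a)}\Big\rceil,\qquad k=\big\lceil(\xi+\varepsilon)\ln(1/\phi)\big\rceil.$$
Then $\phi(A)\le\phi$ by (9), and $p(k-2)/J$ tends to a limit greater than one. By the law of large numbers, the right side of (11) tends to one. Choose $R$ large enough for each $\phi$. Increasing $k$ can only increase the escape probability.

*Proof of 2).* Put $y=(b/a)^{1/s}$. Then $p=1/(y^s+1)$ and $\phi(A)^{1/s}\le y^{-J}$. The binomial theorem gives
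$$\sum_{J=0}^{k-2}y^J\,\mathbb P[\mathrm{Bin}(k-2,p)=J]=\Big(1+\frac{y-1}{y^s+1}\Big)^{k-2}.$$
For large $k$, the largest term has $J\ge1$. With that $J$ and large $R$, (11) yields
$$\frac{\mathrm{esc}_k(A)}{\phi(A)^{1/s}}\ge\frac1{2k}\Big(1+\frac{y-1}{y^s+1}\Big)^{k-2}.$$
The available values of $y$ are dense in $(1,\infty)$, so the base can be made arbitrarily close to $1+\kappa_s$.

*Proof of 3).* Take $J=k-1$, and write $i=J-j+1$. By (9) and (10), as $R\to\infty$ the contribution of $V_j$ to $\mathrm{esc}_k(A)/\phi(A)$ tends to
$$\frac1p\Big(\frac{1-p}p\Big)^{i-1}\mathbb P[\mathrm{Bin}(k-1,p)\ge i].$$
As $p\to0$, this tends to $\binom{k-1}i$. Summing over $1\le i\le k-1$ gives $2^{k-1}-1$.

Both sides have volume $m$ and satisfy this estimate. Hence SMGP traverses a crossing edge with probability at least $(2^{k-1}-1-o(1))\,\partial A/m$. Averaging over the $\partial A$ crossing edges proves the last assertion. □

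## VI. Related Work

We discuss three lines of work close to these results.

**Subgraph Sampling.** The expansion process is due to Kashtan et al. [2]. Wernicke [9] examined its unequal probabilities on individual subgraphs. Paramonov et al. [3] gave degree-dependent variance bounds for the reweighted estimator, and Bressan [10] combined a related growth step with preprocessing and rejection to sample uniformly. The analysis in [1] also bounds the inverse probability of one subgraph. Theorem 4 concerns the total probability of all samples using an edge, which is within $O(2^k)$ of uniform regardless of the degrees.

**Escape Bounds and Controlled Walks.** Spielman and Teng [4] used the linear escape bound for lazy walks, and Oveis Gharan and Trevisan [11] sharpened it. Czumaj et al. [12] related a vertex's degree to the probability that a random breadth-first search reaches it.

For explorers, a bound of $2^k\phi$ follows by a union bound over the subsequences of queries that could form the escaping path. This only guarantees confinement for about $1.44\ln(1/\phi)$ queries, against the sharp $3.59\ln(1/\phi)$ proved here. It also does not cover subgraph expansion, which skips repeated vertices.

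The function in Lemma 3 is a discounted value function, a standard device in optimal control. Related control problems are studied by Dumitriu, Tetali and Winkler [13] and by Georgakopoulos et al. [14]. What we add is the moment bound (4) in terms of the boundary.

**Growth Processes and Nearest Neighbors.** The exponential representation comes from [8]. In that language, Lemma 2 bounds how many vertices have $v$ among their $k$ nearest neighbors. In fixed Euclidean dimension, Stone's cone argument [15] bounds this number by $O(k)$. For first-passage metrics on graphs with a fixed degree bound $\Delta\ge3$, our proofs show that its largest expected value is $k^{(1/2+o(1))\lg k}$. The constant $\xi$ also occurs in a different first-passage problem, the maximum number of edges on a geodesic of the complete graph [16].

## VII. Conclusion and Future Work

We determined how long low conductance confines subgraph expansion in the worst case. The answer is $(\xi+o(1))\ln(1/\phi)$ vertices in general, and $2^{(1+o(1))\sqrt{2\lg(1/\phi)}}$ under any fixed degree bound of at least three. For a fixed motif size, SMGP traverses all edges with comparable probability. It therefore needs $\Omega(1/\phi)$ samples to notice, with constant probability, a cut containing a fraction $\phi$ of the edges, even if every motif instance crosses that cut. This supports the decision in [1] to change the starting distribution.

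Two questions remain open. The first is how the threshold moves between the two laws when the maximum degree grows with $1/\phi$. The second is whether the supremum of $\mathrm{esc}_k(A)/\phi(A)$ equals $2^{k-1}-1$ exactly. Our upper bound matches this value only up to an absolute constant, which we have not optimized.
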